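\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Coding for the Erasure Channel with Large Unequal Alphabets and Arbitrary Code Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block codes of a fixed length $N$, whose positions may have alphabets of different sizes, are considered. Suppose that every alphabet size exceeds a threshold depending only on $N$. It is proved that, for every number $M$ of equiprobable messages, a single code has the minimum probability of error over all erasure channels simultaneously, whatever their memory. The minimum is given in closed form, for maximum likelihood decoding and for list decoding with any list size. The code has the property that its projection onto every set of positions is as uniform as integrality allows. No arithmetic condition is placed on $M$ or on the alphabet sizes, and their ratios are unrestricted. The proof establishes existence only and gives no explicit threshold.
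\end{abstract}

\section{Introduction}
A network which either delivers a packet intact or loses it acts as an erasure channel over a large alphabet. The statistics of the losses are seldom known to the designer of the code. Fashandi, Oveis Gharan and Khandani~\cite{FOK} showed that they are sometimes not needed: a \textit{Maximum Distance Separable} (MDS) code is at least as good as any other code of its size on every erasure channel. In that result, all positions have the same alphabet size $q$, and the number of messages is a power of $q$.

We ask whether one code can still be optimal for all erasure channels when the alphabet sizes $q_1,\dots,q_N$ and the number of messages $M$ are unrelated. The projection of such a code onto each set of positions has to be injective or surjective. These requirements overlap and can leave almost no slack. For example, take the sizes $(q,q,q-1,q+1)$ and $M=q^2$. The first two positions must show every pair of symbols exactly once, and the last two must show every pair with only one repetition. Both must hold together with the conditions on all the other sets of positions.

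Two algebraic constructions answer special cases. If the $q_i$ are pairwise coprime, one takes the residues of $0,\dots,M-1$, which form a Chinese remainder code~\cite{GRS}. If all $q_i$ equal a prime power $q\geq N$, one uses the base $q$ digits of these integers as the coefficients of Reed--Solomon polynomials. For equal sizes which are not prime powers, the case $M=q^2$ is the theorem of Chowla, Erd\H{o}s and Straus on orthogonal Latin squares of large order~\cite{CES}. The closest general result is the partite decomposition theorem of Keevash~\cite[Theorem 1.7]{K2}, which yields MDS codes of fixed length over all large alphabets. It realizes given quasirandom marginals on sets of equal cardinality, when the alphabet sizes lie within a bounded factor of each other.

Codes over unequal alphabets, and the related mixed orthogonal arrays, are studied in~\cite{Sid,Pang,BBO,SCS}. Arrays in which the symbol combinations occur as equally often as possible appear in statistics under the name of \textit{weak strength}~\cite{Xu}. The lower bound on the error probability used below is known for equal alphabets~\cite{FOK,PPV,VGV}. To our knowledge, its attainability for general $q_1,\dots,q_N$ and $M$ has not been considered.

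We prove that a code which is optimal for every erasure channel exists for every $M$, as soon as all $q_i$ exceed a number depending only on $N$. There are two difficulties beyond the case of MDS codes. First, the marginals of the code are not given. All $2^N$ of them must be rounded to integers in a consistent way. We do this by an induction on the distances from $M$ to the multiples of the products of alphabet sizes. Second, one alphabet may be larger than any prescribed function of another. Hence, we can afford neither a union bound over all symbols nor a loss which is logarithmic in the largest size. We avoid both by using discrepancy rounding and expander graphs.

To realize given marginals, we follow the absorption scheme of Delcourt and Postle~\cite{DP} in the form given by Keevash~\cite{Kshort}. In particular, the splitting and cancelling rounds of Lemma IX are adapted from~\cite{Kshort}, and Lemma X plays the role of the regularity boost of~\cite{GKLO}. The use of octahedra goes back to Graver and Jurkat~\cite{GJ}.

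Section~\ref{s:model} describes the channel. Section~\ref{s:opt} states the main theorem and derives the optimality results. Section~\ref{s:tools} collects the combinatorial tools, and section~\ref{s:marg} constructs codes with prescribed marginals. The main theorem is proved in section~\ref{s:exist}, and section~\ref{s:concl} lists what remains open.

\section{Erasure Channel Model}
\label{s:model}
Position $i\in[N]=\{1,\dots,N\}$ carries a symbol of $\X_i=\{1,\dots,q_i\}$. For $T\subseteq[N]$, let $\X_T=\prod_{i\in T}\X_i$ and $q_T=|\X_T|$, with $q_\emptyset=1$. The elements of $\X_T$ are called \textit{cells}, and those of $\X_{[N]}$ are called \textit{words}. We write $x_T$ for the projection of $x$ onto $T$, and $\one_x$ for the indicator function of $x$. If $f$ is a function on $\X_I$ and $T\subseteq I$, its \textit{marginal} on $T$ is
\[
f_T(y)=\sum_{x:\,x_T=y}f(x).
\]
A multiset is identified with its multiplicity function. A \textit{code} of size $M$ is a multiset $C$ of $M$ words, one for each of $M$ equiprobable messages.

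An \textit{erasure channel} is an arbitrary probability distribution $\mathbb{P}$ on the subsets of $[N]$. The channel draws the set $T$ of delivered positions independently of its input $x$, and the receiver observes $(T,x_T)$. This is the model of~\cite{FOK}, with unequal alphabets allowed. A decoder with list size $\ell$ errs if the transmitted message is not among its at most $\ell$ guesses. The error probability of the best such decoder is denoted by $P_{E,\ell}^{C}$. The case $\ell=1$ is maximum likelihood decoding.

\section{Optimality of Balanced Codes over Erasure Channels}
\label{s:opt}

\textbf{Definition I.} An integer-valued function is a \textit{rounding} of a real number $\mu$ if all its values lie in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. A code $C$ of size $M$ is \textit{balanced} if $C_T$ is a rounding of $M/q_T$ for every $T\subseteq[N]$.

In particular, a balanced code with $M\leq q_{[N]}$ has no repeated words.

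\textbf{Proposition I.} For every code $C$ of size $M$, every erasure channel and every $\ell\geq1$,
\begin{equation}
P_{E,\ell}^{C}\geq\sum_{T\subseteq[N]}\mathbb{P}\{T\}\max\left\{0,\,1-\frac{\ell q_T}{M}\right\}.
\label{e:bound}
\end{equation}
Equality holds if $C$ is balanced.

\textbf{Proof.} Given the output $(T,y)$, the $C_T(y)$ compatible messages are equally likely. Thus,
\begin{equation}
1-P_{E,\ell}^{C}=\sum_T\frac{\mathbb{P}\{T\}}{M}\sum_{y\in\X_T}\min\{C_T(y),\ell\}
\stackrel{(a)}{\leq}\sum_T\frac{\mathbb{P}\{T\}}{M}\min\{M,\ell q_T\}.
\label{e:pc}
\end{equation}
Step $(a)$ is tight iff, for each $T$ of positive probability, either $C_T\leq\ell$ everywhere or $C_T\geq\ell$ everywhere. A balanced code has this property.~$\blacksquare$

Our main result is the following.

\textbf{Theorem I.} For every $N$ there is a number $Q(N)$ such that, if $q_1,\dots,q_N\geq Q(N)$, a balanced code of size $M$ exists for every $M\geq1$.

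\textbf{Corollary I.} If all $q_i\geq Q(N)$, the right side of~\eqref{e:bound} is the minimum error probability among the codes of size $M$. One code attains it for all erasure channels and all list sizes.

\textbf{Corollary II.} Let all $q_i\geq Q(N)$, and let $\mathbb{P}\{T\}>0$ for every $T$, as in a memoryless channel with erasure probability in $(0,1)$. A code has the minimum error probability for $\ell=1$ iff each of its projections is injective or surjective. It has the minimum error probability for all $\ell$ iff it is balanced.

\textbf{Proof.} Corollary I combines Proposition I with Theorem I. The optimal codes are therefore those for which~\eqref{e:pc} is tight, which gives the claim for $\ell=1$. If $C$ is not balanced, some integer $\ell\geq1$ lies strictly between two values of some $C_T$, and~\eqref{e:pc} is strict for this $\ell$.~$\blacksquare$

\textbf{Remark I.} A threshold growing with $N$ is necessary. For equal sizes $q\geq2$, a balanced code of size $q^2$ amounts to $N-2$ mutually orthogonal Latin squares of order $q$. Hence $Q(N)\geq N-1$ for $N\geq4$, and $Q(4)\geq7$.

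\textbf{Remark II.} Let $Q(N)\leq q_1\leq\dots\leq q_N$. Special values of $M$ in Theorem I give familiar objects. For $M=q_1\cdots q_{N-d+1}$, we obtain a code of distance $d$ meeting the Singleton bound for unequal alphabets. For $M=q_{N-t+1}\cdots q_N$, we obtain a smallest covering array of strength $t$. If $q_T$ divides $M$ whenever $|T|=t$, we obtain a mixed orthogonal array of strength $t$.

\section{Rounding, Matchings, and Octahedra}
\label{s:tools}
If Theorem I fails for some $N$, there is a sequence of counterexamples with $\min_iq_i\to\infty$. We therefore fix $N$ and work along sequences of parameters with $\min_iq_i\to\infty$. Assertions are made for all sufficiently late terms. The estimates $O$, $\Omega$ and $o$ may depend on the sequence, but they are uniform over cells and over all other objects within a term.

A \textit{box} is a product of at most $N$ finite sets. A \textit{line in direction $i$} is obtained by varying coordinate $i$ and fixing the others. A nonnegative function on a box is \textit{sparse} if its average on every line is $o(1)$. A set is sparse if its indicator is sparse.

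\subsection{Rounding and Matchings}
Consider finitely many \textit{tasks}, each with a probability distribution on a finite set of \textit{options}. Every option adds nonnegative integers, of total at most $D\geq1$, to some \textit{counters}. Let $m_v$ be the expected value of counter $v$ when each task draws an option.

\textbf{Lemma I.} (a) One option per task can be chosen so that each counter $v$ is within $2D$ of $m_v$.

(b) Let $K=4D^2$. One option per task can be chosen so that each counter $v$ is at most $Km_v+2D$, and no counter with $m_v\leq1/K$ is increased by two different tasks.

\textbf{Proof.} Part (a) is the argument of Beck and Fiala~\cite{BF}. Regard the probabilities as variables, and call those in $(0,1)$ floating. Call a counter active if its coefficients on the floating variables sum to more than $2D$. If $n>0$ variables float, fewer than $n/2$ counters are active, and at most $n/2$ tasks have a floating variable. We can thus move the floating variables, preserving the active counters and the total of each task, until one of them reaches $0$ or $1$. Repeat until none floats. An inactive counter subsequently changes by at most $2D$.

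For (b), apply (a) to $K$ copies of each task. A counter with $m_v\leq1/K$ is then increased by at most $2D+1$ selected options. Join two selected options of different tasks if they increase a common counter of this kind. This graph has maximum degree at most $K/2$, and the tasks divide its vertices into classes of size $K$. By Haxell's theorem~\cite{Hax}, any such graph has an independent set meeting every class.~$\blacksquare$

We use the following theorem of Delcourt and Postle (\cite{DPmatch}; it is stated as~\cite[Theorem 2.8]{DP}, where we take $\beta=1/2$). For every $k\geq2$ there are $\alpha>0$ and $D_0$ such that the following holds for $D\geq D_0$. Let a $k$-uniform multi-hypergraph with codegrees at most $D^{1/2}$ be the edge-disjoint union of $G_1$ and $G_2$. Let $A=V(G_1)\cap V(G_2)$, and let each edge of $G_2$ have exactly one vertex in $A$. Suppose that all degrees in $G_1$, and all degrees in $G_2$ outside $A$, are at most $D$. Suppose that each vertex of $A$ has degree at least $D-D^{1/2}$ in $G_1$ and at least $D^{1-\alpha}$ in $G_2$. Then some matching covers $A$. Note that the number of vertices is unrestricted.

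\textbf{Lemma II.} For every $k$ and $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. Let a hypergraph have edges of size at most $k$ and nonnegative edge weights, with weighted degrees at most $1$ and weighted codegrees at most $\eta$. Let $A$ be a set of vertices of weighted degree at least $1-\eta$. Let $\mathcal{Y}$ be a family of subsets of $A$, each of size at least $1/\eta$, with no vertex in more than $k$ of them. Then some matching misses at most $\epsilon|Y|$ vertices of each $Y\in\mathcal{Y}$.

\textbf{Proof.} Take a large integer $d$ and $\eta=\epsilon/(2d)$. Call the given hypergraph $G_1$. For each $Y$, create $\lfloor\epsilon|Y|\rfloor\geq2d$ new vertices, called its tokens. An edge of $G_2$ consists of a vertex $a\in A$ and one token of each $Y\ni a$. Spread the weight $\epsilon/2$ evenly over the edges of $G_2$ at each $a$. Tokens then have weighted degree at most $1$, and all weighted codegrees are at most $1/d$.

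Multiply the weights by $d$, and round each to an adjacent integer by Lemma I(a). The degrees and codegrees in $G_1$ and $G_2$ change by at most a constant $c=c(k)$. Regard the rounded weights as multiplicities, and pad each copy of an edge to size $k+1$ with private vertices. For large $d$, the theorem above applies with $D=d+c$. In the resulting matching, every vertex of $Y$ which is not covered within $G_1$ uses a token of $Y$. Keep the edges of $G_1$.~$\blacksquare$

\subsection{Generation by Octahedra}
Let $X=\prod_{i\in T}X_i$ be a box and $I\subseteq T$. An integer function on $X$ is \textit{$I$-null} if it sums to zero on every line whose direction is in $I$. An \textit{$I$-octahedron} is a function
\[
\bigotimes_{i\in I}(\one_{a_i}-\one_{b_i})\otimes\bigotimes_{i\in T\setminus I}\one_{a_i}.
\]
We omit $I$ when $I=T$. The \textit{load} of a multiset of $I$-octahedra $\omega$ is the function $\sum_\omega|\omega|$. The multiset \textit{generates} $h$ if $h=\sum_\omega c_\omega\omega$ with all $c_\omega\in\{0,\pm1\}$.

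\textbf{Lemma III.} For every box and every $b\geq1$, one multiset of octahedra generates all null functions $h$ with $|h|\leq b$ and has load at most $c_Nb$. The constant $c_N$ depends only on $N$.

\textbf{Proof.} The case $T=\emptyset$ is trivial. We first construct a directed multigraph of bounded degree on any $q$ points. Let $s=\lfloor\sqrt q\rfloor$. Join each $(a,a')\in\mathbb{Z}_s^2$ to $(a+1,a')$ and $(a,a'+1)$ by \textit{torus edges}, and to its images $(a+a',a')$ and $(a,a+a')$ under the two \textit{shears}. Attach the other $q-s^2$ points as leaves, at most two per vertex. By the expansion theorem of Gabber and Galil~\cite{GG}, at least $c\min\{|Z|,q-|Z|\}$ edges join any vertex set $Z$ to its complement, where $c>0$ is absolute. (Their generators are products of at most two of ours, and the leaves only affect $c$.)

Let $B$ be the incidence map, which sends an edge $vv'$ to $\one_{v'}-\one_v$. For each shear $\tau$ and each torus edge $vv'$, form a closed walk from this edge, the $\tau$-edges leaving $v$ and $v'$, and a torus path of length at most two between $\tau v$ and $\tau v'$. Modulo these walks, every $\tau$-edge is the $\tau$-loop at the origin plus a combination of torus edges. Hence $\ker B$ is spanned by these walks, the two loops at the origin, the unit squares of the torus, and its two axes. Together, these integer vectors use each edge a bounded number of times.

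Put such a graph on each side $X_i$, and let $\mathbf{B}=\bigotimes_iB_i$. It maps each tuple of edges to an octahedron, and these octahedra have bounded load. It suffices to find an integer solution of $\mathbf{B}\phi=h$ with $|\phi|=O(b)$.

By expansion and the max-flow min-cut theorem, the restriction of $h$ to a line in the first direction is the image of a real flow bounded by $b/c$. Choose such a flow for every line. Then subtract the averages of the resulting array along each of the other directions in turn. This preserves its image $h$, restores zero line sums in those directions, and costs a factor of at most $2^N$. Continuing with the remaining directions gives a real solution $\phi=O(b)$.

An integer solution $\phi'$ also exists, because the graphs are connected and $h=\sum_xh(x)\bigotimes_i(\one_{x_i}-\one_{a_i})$ for any fixed cell $a$. The kernel of $\mathbf{B}$ is spanned by the tensor products $v_j$ of one of the closed walks above with single edges in the other coordinates, and $\sum_j|v_j|=O(1)$ pointwise. Write $\phi-\phi'=\sum_jt_jv_j$. Then $\phi'+\sum_j\lfloor t_j\rfloor v_j$ is an integer solution within $O(1)$ of $\phi$.~$\blacksquare$

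\textbf{Lemma IV.} Let all sides of $X$ tend to infinity. Let $f$ be a sparse nonnegative integer function on $X$, bounded by a constant $b$. Then one multiset of $I$-octahedra generates all $I$-null $h$ with $|h|\leq f$, and its load is sparse and bounded by a constant depending only on $b$ and $N$.

\textbf{Proof.} We use induction on $|I|$. For $I=\emptyset$, take $f(x)$ copies of each $\one_x$. Now let $I\neq\emptyset$ and fix an integer $k$. Divide each side into $k$ nearly equal blocks, numbered modulo $k$. Restricting every coordinate outside $I$ to one block defines a \textit{slab}. The restriction of $h$ to a slab is $I$-null, so the slabs can be treated separately. The \textit{target} of a slab is obtained by also restricting each coordinate in $I$ to one block, whose number is the sum of the block numbers defining the slab. Every line of $X$ meets the union of the targets in at most one block.

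We shrink a slab to its target, one coordinate $i\in I$ at a time. At each step, the function $h$ to be generated is $I$-null, lies in the current box, and is dominated by a fixed bounded sparse function. By induction, all such $h$ are generated by a multiset of $(I\setminus\{i\})$-octahedra $\omega$ in the current box, with bounded sparse load. Each $\omega$ has a single symbol in coordinate $i$. Replace it by a symbol of the target block, and call the result $\omega'$.

If these symbols are uniform, the expected load of the $\omega'$ is $o(1)$ at each cell, since $k$ is fixed. Apply Lemma I(a) with counters for cells and lines. It gives a choice for which the load of the $\omega'$ is sparse and bounded in terms of $N$ alone. Add the $I$-octahedra $\omega-\omega'$ to our multiset. If $h=\sum c_\omega\omega$, it remains to generate
\[
\sum c_\omega\omega'=h-\sum c_\omega(\omega-\omega').
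\]
This function is $I$-null, lies in the smaller box, and is dominated by the load of the $\omega'$.

When the target is reached, apply Lemma III to each of its slices obtained by fixing the coordinates outside $I$. This adds a bounded load supported on the targets. All the pointwise bounds are independent of $k$, and the average load on every line is $O(1/k)+o(1)$. Finally, let $k\to\infty$ sufficiently slowly.~$\blacksquare$

\subsection{Typical Roundings}
Let $m=\lfloor\min_i\sqrt{q_i}\rfloor$. The \textit{label} of a symbol is its residue modulo $m$. Two lines in the same direction are \textit{alike} if they lie in the same $\X_T$ and their fixed coordinates have the same labels. For a line $\lambda$ in direction $i$, let $\lambda(a)$ be its cell with $i$'th coordinate $a$.

\textbf{Lemma V.} There are functions $U_T:\X_T\to[0,1)$, for $T\neq\emptyset$, with the following property. Take $k\leq\log m$ lines $\lambda_j\subseteq\X_{T_j}$ in direction $i$, no two of them alike, and intervals $V_j\subseteq[0,1)$. The proportion of $a\in\X_i$ such that $U_{T_j}(\lambda_j(a))\in V_j$ for all $j$ is $\prod_j|V_j|+O(m^{-1/4})$.

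\textbf{Proof.} Let $U_T$ depend only on the labels, with an independent uniform value for each $T$ and each tuple of labels. Fix the lines and the intervals. By Hoeffding's inequality, the proportion of successful labels is within $m^{-1/4}$ of $\prod_j|V_j|$, except with probability $2e^{-2\sqrt m}$. If the endpoints are multiples of $1/m$, there are only $m^{O(\log m)}$ different events, so some choice satisfies all of them. Allowing arbitrary endpoints and passing from labels to symbols adds an error $O(k/m+m/q_i)$.~$\blacksquare$

These functions are fixed for the rest of the paper.

\textbf{Definition II.} A rounding of $\mu$ on $\X_T$, $T\neq\emptyset$, is \textit{typical} if it agrees outside a sparse set with one of the two functions $\lfloor\mu+U_T\rfloor$ and $\lceil\mu-U_T\rceil$. The cells of that set are called \textit{exceptional}.

Both are step functions of $U_T$ with mean $\mu$. If $f$ is a typical rounding of $\mu$ and $n$ is an integer, then $n\pm f$ is a typical rounding of $n\pm\mu$.

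\section{Codes with Prescribed Marginals}
\label{s:marg}
Let $M\geq1$ and $\mu_T=M/q_T$. In this section we assume that each $\mu_T$ has a limit in $[0,\infty]$. We call $T$ \textit{low} if the limit is $\infty$, \textit{high} if it is $0$, and \textit{critical} otherwise. Let $\Delta$ be a nonempty family of subsets of $[N]$ which is closed under taking subsets and has no high member. A \textit{system} on $\Delta$ is a family of functions $g_T$ on $\X_T$, $T\in\Delta$, such that $g_J$ is the marginal of $g_T$ whenever $J\subseteq T$. A function $\phi$ on words defines the system $\partial\phi=(\phi_T)_{T\in\Delta}$.

\textbf{Proposition II.} Let $[N]$ be high. Let $g$ be a system on $\Delta$ in which each $g_T$ is a rounding of $\mu_T$, and is typical if $T$ is critical and nonempty. Then there is a code $C$ with $\partial C=g$ and with $C_S\leq1$ for every high set $S$.

If $\emptyset$ is critical, then $M$ is bounded and $\Delta=\{\emptyset\}$, and we take $M$ words which differ in every position. We assume from now on that $\emptyset$ is low.

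The plan is to set aside a small part of $g$ as a reserve, together with an absorber which can take up whatever is left of the reserve. Almost all of the remainder is realized by a matching, and the rest is completed using the reserve.

Let $\F$ be the family of maximal members of $\Delta$, called \textit{facets}, and let $r=|\F|$. Every proper subset of a member of $\Delta$ is low, so the critical members of $\Delta$ are facets. A \textit{face} of a word is its projection onto a facet, and the face is \textit{critical} if the facet is. For a critical facet $T$, the step function in Definition II is positive when $U_T$ lies in an interval $V_T$ of length $\min\{1,\mu_T\}=\Omega(1)$. Let $\delta=o(1)$ be an upper bound on $m^{-1/4}$, on $1/\mu_J$ for low $J$, on $\mu_S$ for high $S$, and on the proportion of exceptional cells in any line of a critical facet.

A nonnegative function $f$ on $\X_I$ is \textit{$\theta$-small} if
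\[
f_J=O(1+\theta\mu_J)\quad\mbox{for all }J\in\Delta,\ J\subseteq I.
\]
It is \textit{small} if this holds for some $\theta=o(1)$. On a critical facet, small means bounded and sparse.

\subsection{Signed Solutions and Embeddings}
The next lemma uses neither $g$ nor the assumption that $[N]$ is high.

\textbf{Lemma VI.} For each $T\in\Delta$, let $f^T$ be a small integer function on $\X_T$. There is a small multiset $H$ of words such that every integer system $h$ with $|h_T|\leq f^T$ for all $T\in\Delta$ equals $\partial\phi$ for an integer function $\phi$ with $|\phi|\leq H$.

\textbf{Proof.} Start with $H=0$ and process the sets $T\in\Delta$ in order of cardinality. Suppose that, for each $h$, some $|\phi|\leq H$ has the correct marginals on the earlier sets. Then $h_T-\phi_T$ is null and is dominated by the small function $f^T+H_T$. Apply Lemma III if $T$ is low, and Lemma IV if $T$ is critical. We obtain octahedra on $\X_T$ which generate all these differences and have a small load $c$.

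Extend each octahedron $\omega$ to $\omega\otimes\one_z$, with its own $z\in\X_{[N]\setminus T}$, and add $|\omega|\otimes\one_z$ to $H$. The extension has marginal $\omega$ on $T$ and marginal zero on every earlier set. Thus, the marginal on $T$ can now be corrected as well.

It remains to keep $H$ small. Let $J\in\Delta$ and $J\neq T$, so that $J\cap T$ is low. For uniform choices of $z$, the expected addition to $H_J$ at a cell is at most $\max c_{J\cap T}/q_{J\setminus T}=o(\mu_J)$. Lemma I(a) gives choices which exceed these expectations by $O(1)$.~$\blacksquare$

A \textit{job} consists of $O(1)$ given words or cells, called \textit{roots}, $O(1)$ \textit{variables}, each ranging over some $\X_i$, and $O(1)$ \textit{outputs}. An output is a word which copies one root on a set $I\in\Delta$ and has variables in all the other positions. A projection of an output is \textit{new} if it contains a variable.

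\textbf{Lemma VII.} Consider a family of jobs, each with a set of \textit{allowed} assignments of its variables, of proportion at least $p$. Suppose that the roots in each $\X_I$, counted once per job, form a $\theta$-small multiset, where $\delta\leq\theta=o(p)$. Let $Z$ be a multiset of words with $Z_J=O(\mu_J)$ for $J\in\Delta$. Then allowed assignments can be chosen so that:
\begin{enumerate}
\item the outputs form a $(\theta/p)$-small multiset;
\item within a job and a position, the variables differ from each other and from the symbols of the roots;
\item no cell is a new critical face in two different jobs;
\item no output agrees on a high set with a word of $Z$ or with an output of another job.
\end{enumerate}

\textbf{Proof.} Under a uniform assignment, an output copying a root on $I$ agrees with some word of $Z$ on a high set $S$ with probability $O(\mu_{I\cap S}/q_{S\setminus I})=O(\mu_S)=O(\delta)$. Condition 2 also fails with probability $O(\delta)$. Discard these assignments, and use the uniform distribution on the remaining allowed ones, whose proportion is at least $p/2$.

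For each $J$ which is high or belongs to $\Delta$, and each cell of $\X_J$, let a counter record the new projections equal to that cell. The outputs copying a root on a set $I\not\supseteq J$ contribute, in expectation,
\[
O\left(\frac{1+\theta\mu_{I\cap J}}{p\,q_{J\setminus I}}\right)=O\left(\frac{\theta(1+\mu_J)}{p}\right).
\]
This is $o(1)$ if $J$ is critical or high. Projections onto high sets are always new, so Lemma I(b) gives conditions 3 and 4. It also gives condition 1, since the projections which are not new contribute $O(1+\theta\mu_J)$ to a cell.~$\blacksquare$

\textbf{Lemma VIII.} Let a sparse set of cells be forbidden in each critical facet. In any job, a proportion $\Omega(1)$ of the assignments is such that every new critical face $y\in\X_T$ has $g_T(y)\geq1$ and is not forbidden.

\textbf{Proof.} Assign the variables one at a time. The critical faces completed by the current variable run along $O(1)$ lines in one direction. Require $U_T\in V_T$ on each of them. Alike lines impose the same requirement, because $U_T$ depends only on the labels. By Lemma V, a proportion $\Omega(1)$ of the symbols qualifies. Exceptional and forbidden cells exclude a proportion $o(1)$.~$\blacksquare$

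\subsection{Splitting and Cancelling}
For $u\subseteq\F$, let $u^{(i)}=\{T\in u:i\notin T\}$. Given maps $s_i$ from the possible values of $u^{(i)}$ to $\X_i$, define the word $x^u$ by $x^u_i=s_i(u^{(i)})$. Inserting $T$ in $u$ does not change the face of $x^u$ on $T$. Therefore,
\begin{equation}
\partial\sum_{u\subseteq\F}(-1)^{|u|}\one_{x^u}=0.
\label{e:cube}
\end{equation}
We use this identity to define two jobs on signed words.

\textit{Splitting} has one root $x$. Put $s_i(\emptyset)=x_i$, and let all other values of the $s_i$ be variables. The outputs are the words $x^u$ with $u\neq\emptyset$. The sign of $x^u$ is $(-1)^{|u|+1}$ times the sign of $x$. It copies $x$ on $\bigcap_{T\in u}T$.

\textit{Cancelling} has a positive root $x$ and a negative root $x'$ with a common face on a facet $T$. Put $s_i(\emptyset)=x_i$ for all $i$, and $s_i(\{T\})=x'_i$ for $i\notin T$. All other values are variables. The outputs are the words $x^u$ with $u\not\subseteq\{T\}$, with sign $(-1)^{|u|+1}$. On $\bigcap_{T'\in u\setminus\{T\}}T'$, the word $x^u$ copies $x'$ if $T\in u$, and $x$ otherwise.

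By~\eqref{e:cube}, replacing the roots by the outputs preserves $\partial$, for any values of the variables. Since no facet contains another, the following also hold. Each face of a root, except the cancelled one, is copied by exactly one output, called its \textit{heir}. The heir has the sign of that root and has variables in all other positions. All the remaining faces of outputs are new.

Suppose that all $s_i$ are injective. Then, for $u\neq v$, the words $x^u$ and $x^v$ agree exactly on the intersection of the facets in the symmetric difference of $u$ and $v$. In that case no two outputs agree on a high set, and each new face lies in exactly one positive and one negative output. Condition 2 of Lemma VII ensures injectivity, provided that the roots of a cancelling job differ in every position outside $T$.

\subsection{The Reserve and the Absorber}
Choose $\epsilon=o(1)$, with $\epsilon\geq\delta$, so that Lemma II holds with $k=2^N$ and $\eta=\sqrt\delta$. Put $\rho=\epsilon^{1/(r+2)}$. For a low facet $T$, let $b^T$ be the constant $\lfloor\rho\mu_T\rfloor$ on $\X_T$. For a critical facet, fix an interval $V'_T\subseteq V_T$ of length $\rho$, and let $b^T$ be the indicator of the cells with $g_T\geq1$ and $U_T\in V'_T$. These functions are $\rho$-small.

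An \textit{extension job} has a cell of a facet as its root, and a single output copying that cell. Create $b^T(y)$ extension jobs for each $T\in\F$ and $y\in\X_T$. Allow the assignments in which each new critical face, on a facet $T'$, has $g_{T'}\geq1$ and $b^{T'}=0$. Lemmas VII and VIII give a small multiset $W_0$ of outputs. The \textit{reserve} is the system $R=\partial W_0$. By condition 3 on critical facets, and by smallness on low facets,
\begin{equation}
b^T\leq R_T\leq g_T\quad\mbox{for all }T\in\F.
\label{e:reserve}
\end{equation}
The words of $W_0$ serve only to define $R$.

\textbf{Lemma IX.} There are small multisets $A^+$ and $A^-$ of words such that $\partial A^-\leq g-R$, and no two members of $A^++A^-$ agree on a high set. Moreover, for every integer system $L$ with $0\leq L\leq R$, some multiset $A_L\leq A^++A^-$ satisfies $\partial A_L=\partial A^-+L$.

\textbf{Proof.} Obtain $H$ from Lemma VI with $f^T=R_T$. Call the critical faces of its words \textit{original}. We perform four rounds of jobs.

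\textit{Round 1.} Split a positive and a negative copy of each member of $H$. Call the negative heirs of original faces \textit{bad}.

\textit{Round 2.} Split each positive output of round 1. A critical face $y$ which is new in round 1 lies in one positive output of that round. Let $x(y)$ be its heir in round 2.

\textit{Round 3.} Create a cancelling job for every pair of a bad word and a positive output of round 2 with the same original face. Call the negative heirs of critical faces in this round \textit{temporary}.

\textit{Round 4.} Each temporary word inherits a face $y$ which was new in round 1. Create a cancelling job for this word and $x(y)$.

Each round is carried out by Lemma VII, where $Z$ consists of the outputs of the earlier rounds. An assignment is allowed if it meets two requirements. First, each new critical face has $g_T\geq1$ and is not a face of $W_0$, $H$ or $Z$. Second, the variables avoid the symbols of all words of $Z$ which share a critical face with a root of the job.

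A small multiset has $O(1)$ words through each critical face. Hence each word is a root of $O(1)$ jobs, the roots of each round are small, and the second requirement excludes $O(1)$ symbols. Lemma VIII gives $p=\Omega(1)$, so the outputs are again small. The second requirement in rounds 2 and 3 ensures that the roots of each job in rounds 3 and 4, respectively, differ everywhere outside the cancelled face. Thus all the maps $s_i$ are injective, and no two outputs agree on a high set.

Let $A^+$ consist of the positive outputs, and $A^-$ of the negative outputs which are neither bad nor temporary. Among the negative outputs, only bad words have an original face. Any other critical face $y$ is new in exactly one job, where it lies in one negative output $v$. It can reach further negative outputs only by inheritance. If $v$ is bad, the heirs of $y$ from $v$ are temporary, and $y$ is cancelled from them in round 4. If $v$ is temporary, it passes $y$ to a single heir. Otherwise $v$ is never a root. In each case, $y$ lies in at most one word of $A^-$. Also, $g_T(y)\geq1$ and $R_T(y)=0$. This proves $\partial A^-\leq g-R$ on critical facets. On low facets it follows from smallness.

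Now let $L$ be given, and write $L=\partial\phi$ with $|\phi|\leq H$. Replace the signed words of $\phi$ by their outputs in round 1, and then replace the positive ones among these by their outputs in round 2. Since $L\geq0$, each original face lies in at least as many of the resulting positive words as bad words. No output has two original faces. We can therefore match the bad words with distinct positive words through the same original faces. Replace each pair by its outputs in round 3.

Consider a temporary word which is now present, and its inherited face $y$. The word $x(y)$ is present too: it descends from the same job of round 1, and it was not matched because it has no original face. Each bad word was used once, so different temporary words which are present have different $y$, and hence different $x(y)$. Replace these pairs by their outputs in round 4.

We arrive at $L=\partial\phi^+-\partial\phi^-$ with $0\leq\phi^\pm\leq A^\pm$. Take $A_L=\phi^++(A^--\phi^-)$.~$\blacksquare$

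\subsection{Completing the Code}
Let $g'=g-R-\partial A^-\geq0$. On a low facet, $g'_T=(1+o(1))\mu_T$. On a critical facet, $g'_T$ is bounded and differs from $g_T$ on a sparse set. Call a cell of a facet $T$ \textit{empty} if $g'_T$ vanishes there.

\textbf{Lemma X.} There is a real function $w\geq0$ on words with $\partial w=g'$ and $w=O(\mu_{[N]})$.

\textbf{Proof.} Define
\[
w^0(x)=\mu_{[N]}\prod_{T\in\F}\frac{g'_T(x_T)}{\mu_T}.
\]
For a facet $T$, the marginal $w^0_T(y)$ is $g'_T(y)$ times the average of the other factors over the words extending $y$. Each of these factors involves a position outside $T$. Average over such positions one at a time. By Lemma V, the product of the remaining factors which involve the current position has average $1+o(1)$, whatever the other symbols are. Hence $w^0_T=(1+o(1))g'_T$. The system $e=g'-\partial w^0$ therefore satisfies $e_T=o(\mu_T)$ and vanishes on empty cells.

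Start with $\psi=0$. For each facet $T$ in turn, add $(e_T-\psi_T)(x_T)/q_{[N]\setminus T}$ to $\psi(x)$. This corrects the marginal on $T$. It does not affect an earlier facet $T'$, because $e_T-\psi_T$ has marginal zero on $T\cap T'$. We obtain $\partial\psi=e$ and $\psi=o(\mu_{[N]})$.

Next, we remove from the support of $\psi$ the words with an empty face, treating one critical facet $T$ at a time. If $y\in\X_T$ is empty, then $\psi_T(y)=0$. The part of $\psi$ over $y$ is thus a nonnegative combination of differences $\one_x-\one_{x'}$, in which each word $x$ has total coefficient $|\psi(x)|$. Replace each difference by the signed outputs of its cancelling job, averaged over the assignments with no empty new face. By Lemma VIII, these assignments have proportion $\Omega(1)$.

The replacement preserves $\partial\psi$. The faces of the outputs on $T$ are new, and their other faces are new or inherited. Hence no empty face remains on $T$ or on a facet treated earlier. An output copying a root on $I$ equals a given word $v$ with probability $O(1/q_{[N]\setminus I})$, and only if the root agrees with $v$ on $I$. Such roots have total coefficient at most $q_{[N]\setminus I}\max|\psi|$. So $\max|\psi|$ grows by a bounded factor.

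In the end, $\psi=o(\mu_{[N]})$ is supported on the words with no empty face. On these words $w^0=\Omega(\mu_{[N]})$. Take $w=w^0+\psi$.~$\blacksquare$

\textbf{Proof of Proposition II.} We form a weighted hypergraph. For each facet $T$ and each $y\in\X_T$, it has $g'_T(y)$ vertices, called the \textit{slots} of $y$. It also has one vertex for each cell of each high set. An edge is specified by a word $x$ and one slot of each of its faces. It consists of these slots and the projections of $x$ onto the high sets. Its weight is $w(x)/\prod_{T\in\F}g'_T(x_T)$.

Every slot has weighted degree $1$. A cell of a high set $S$ has weighted degree $O(\mu_S)=O(\delta)$. Since $g'_T=\Omega(\mu_T)$ on nonempty cells, slots of different facets $T$ and $T'$ have weighted codegree $O(\mu_{T\cup T'}/\mu_T)=O(\delta)$. Two slots of one facet share no edge.

Delete the edges whose word agrees on a high set with a member of $A^++A^-$. For each high set $S$, a slot of the facet $T$ loses weight
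\[
O\left(\frac{\mu_{S\cap T}\,\mu_{S\cup T}}{\mu_T}\right)=O(\mu_S)=O(\delta).
\]
For each facet $T$, each low $J\subseteq T$ and each $y\in\X_J$, put in $\mathcal{Y}$ the set of slots of all cells of $\X_T$ extending $y$. Its size is $g'_J(y)\geq1/(2\delta)$. Lemma II, with $A$ the set of slots, gives a matching. Let $W_1$ be the set of its words. Then $L'=g'-\partial W_1$ is nonnegative, and each $L'_T$ is $\epsilon$-small.

Create $L'_T(y)$ extension jobs for each $T\in\F$ and $y\in\X_T$. Allow the assignments in which each new critical face, on a facet $T'$, has $b^{T'}=1$. There are at most $r$ such faces, and they lie on different facets. Assigning the variables one at a time and using Lemma V with $\delta=o(\rho^r)$, we see that the allowed proportion is at least $p=\rho^r/2$. Apply Lemma VII with $\theta=\epsilon$ and $Z=A^++A^-+W_1$. Since $\epsilon/p=2\rho^2$, the multiset $W_2$ of outputs is $\rho^2$-small.

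For a facet $T$, the function $(W_2)_T-L'_T$ counts the new faces on $T$. It is at most $b^T$, by condition 3 if $T$ is critical, and because $1+\rho^2\mu_T=o(\rho\mu_T)$ if $T$ is low. By~\eqref{e:reserve}, the system $L=R+L'-\partial W_2$ satisfies $0\leq L\leq R$. Let $C=W_1+W_2+A_L$. Then
\[
\partial C=(g'-L')+(R+L'-L)+(\partial A^-+L)=g.
\]
By construction, no two members of $C$ agree on a high set.~$\blacksquare$

\section{Existence of Balanced Codes}
\label{s:exist}

\textbf{Proof of Theorem I.} Take a sequence of counterexamples with $\min_iq_i\to\infty$. Let $\sigma_T$ be the distance from $M$ to the nearest multiple of $q_T$, and write
\[
M\equiv\kappa_T\sigma_T\pmod{q_T},\qquad\kappa_T\in\{+1,-1\}.
\]
Note that $\sigma_J\leq\sigma_T$ for $J\subseteq T$, and that $\sigma_\emptyset=0$. Passing to a subsequence, we may assume that the signs $\kappa_T$ are constant, that the order of the numbers $\sigma_T$ (including ties) is constant, and that all ratios $\sigma_S/q_T$ converge in $[0,\infty]$. Call $T$ \textit{thin} if $\sigma_T/q_T\to0$, and \textit{thick} otherwise.

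We construct a system $(C_T)_{T\subseteq[N]}$ in which $C_T$ is a rounding of $M/q_T$, typical for $T\neq\emptyset$. If $\sigma_T=0$, let $C_T$ be the constant $M/q_T$. Then take the positive values $\sigma$ of the numbers $\sigma_T$ in increasing order. For each value, treat first the thick sets and then the thin sets. At every stage, the sets already treated form a family closed under taking subsets.

\textit{Thick sets.} Let $T$ be thick, with $\sigma_T=\sigma$. Every proper subset $J$ has $\sigma_J\leq q_J=o(\sigma)$, so $C_J$ is already defined. Let $f=\lfloor M/q_T+U_T\rfloor$. By Lemma V, the average of $f$ on each line is $M/q_T+o(1)$. Hence the functions $h_J=C_J-f_J$ form an integer system on the proper subsets of $T$, with $h_J=o(q_T/q_J)$. Apply Lemma VI with $T$ in place of $[N]$ and $q_T$ in place of $M$, so that all proper subsets of $T$ are low. It gives an integer function $\phi$ on $\X_T$ such that $|\phi|$ is sparse and $f+\phi$ has the required marginals. We now redistribute $\phi$ to obtain a rounding.

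Write $\phi$ as a sum of terms $\pm\one_x$, with $|\phi(x)|$ terms for each $x$. Each term is a task, whose options are cells $z\in\X_T$. The option $z$ replaces the term by
\[
\pm\Big(\one_x-\bigotimes_{i\in T}(\one_{x_i}-\one_{z_i})\Big),
\]
which has the same marginals on all proper subsets of $T$. We require that $z_i$ and $x_i$ have different labels for every $i$. The replacement then takes the values $\pm1$ on $2^{|T|}-1$ cells. We also require that $f<M/q_T$ where it is $+1$, and that $f>M/q_T$ where it is $-1$.

Each of the latter requirements confines $U_T$ to an interval of length at least $\sigma/q_T=\Omega(1)$. If the $z_i$ are chosen one at a time, the cells completed by $z_i$ run along lines of which no two are alike. By Lemma V, a proportion $\Omega(1)$ of the options meets all requirements. Use the uniform distribution on these options. The expected number of replacements containing a given cell is
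\[
O\Big(\max_{J\subsetneq T}\frac{\max|\phi|_J}{q_{T\setminus J}}\Big)=o(1).
\]
By Lemma I(b), with counters for cells and lines, the replacements can be chosen with disjoint supports whose union is sparse. Add them to $f$ and call the result $C_T$. It is a typical rounding of $M/q_T$ with the required marginals.

\textit{Thin sets.} Fix a sign $\kappa$, and let $\mathcal{S}$ be the family of thin sets $S$ with $\sigma_S=\sigma$ and $\kappa_S=\kappa$. Suppose that it is nonempty. We treat all its members at once, by applying Proposition II with $\sigma$ in place of $M$. Accordingly, a set $T$ is now high if $\sigma/q_T\to0$. The members of $\mathcal{S}$ are high, and so is $[N]$.

Let $T\subseteq S\in\mathcal{S}$. Then $n_T=(M-\kappa\sigma)/q_T$ is an integer. If $T$ is high, it follows that $T\in\mathcal{S}$. Otherwise, either $\sigma_T<\sigma$, or $\sigma_T=\sigma$ and $T$ is thick. In both cases $C_T$ is already defined. Let $\Delta$ consist of those subsets of members of $\mathcal{S}$ which are not high, and put
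\[
g_T=\kappa(C_T-n_T),\qquad T\in\Delta.
\]
This is a system of roundings of $\sigma/q_T$, typical for $T\neq\emptyset$. Proposition II gives a code $E$ of size $\sigma$ with $\partial E=g$ and with $E_S\leq1$ for all $S\in\mathcal{S}$. Define
\[
C_S=n_S+\kappa E_S,\qquad S\in\mathcal{S}.
\]
The same formula holds for the sets in $\Delta$, so the enlarged family is again a system. Since $0<\sigma<q_S$, the function $C_S$ is a rounding of $M/q_S=n_S+\kappa\sigma/q_S$.

It remains to check that $C_S$ is typical. The line sums of $E_S$ in direction $i$ are the values of $E_{S\setminus\{i\}}$. These are at most $1+\sigma q_i/q_S=o(q_i)$. So $C_S$ equals $n_S$ outside a sparse set. By Lemma V, the same is true of $\lfloor M/q_S+U_S\rfloor$, as required.

When all sets have been treated, $C_{[N]}$ is a nonnegative integer function whose marginal on each $T$ is a rounding of $M/q_T$. It is a balanced code of size $M$, which contradicts the choice of the sequence.~$\blacksquare$

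\section{Conclusion}
\label{s:concl}
For a fixed block length and sufficiently large alphabets, the existence of one code which is optimal for all erasure channels requires neither equal alphabets nor a special number of messages. Balanced codes exist in every size, and the bound~\eqref{e:bound} is the exact minimum error probability for equiprobable messages. The proof gives no explicit value of $Q(N)$, and the codes come with no algebraic structure or fast decoder. The growth of $Q(N)$ remains open. It is also open whether, for large alphabets, all words can be listed so that every initial segment is balanced. Such a list would extend the optimality to messages with unequal probabilities.

\end{document}
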